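# Optimal Thresholds for Correlated Combinatorial Bandits under a Budget Constraint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the repeated division of a budget among $K$ entities, each of which receives one of $A$ evenly spaced budget levels. The rewards of different entities may be arbitrarily correlated. The existing analysis of the Corr-UCB-RA algorithm asks for each budget-entity pair to be learned to within a $1/K$ fraction of its gap. We ask whether a budget constraint really calls for this much accuracy, and show that it does not. If $\Delta$ is the smallest gap, then accuracy of order $\Delta$ suffices for most pairs.

It follows that UCB-RA and Corr-UCB-RA, without modification, have leading regret term $\mathrm{O}(KA\log(\min\{K,A\})\log T/\Delta)$. The general combinatorial bandit bound is $\mathrm{O}(K^2A\log T/\Delta)$. Our bound is tight up to a constant for UCB-RA, and within one logarithm of the best possible for any consistent algorithm. The improvement has an arithmetic cause: with unevenly spaced levels, correlations can force regret of order $K^2A\log T/\Delta$. Our main tool is a new exchange inequality for the multiple-choice knapsack problem, proved using additive combinatorics.

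**KEYWORDS:** Combinatorial bandits, budget constraints, sumsets

## 1 INTRODUCTION

### 1.1 Background and Motivation

Assigning users to access points, servers to job streams, or power to channels leads to problems of the form

$$
\underset{S=(a_1,\dots,a_K)}{\text{maximize}}\ \ \mathbb E\Big[\sum_{k=1}^K f_k(a_k,X_k)\Big]\quad\text{subject to}\quad Q'\le\sum_{k=1}^K a_k\le Q,\ \ a_k\in\{0,\dots,A-1\}.\tag{1}
$$

Taking $Q'=0$ gives a spending limit, and taking $Q'=Q$ requires the whole budget to be used. When the distribution of $(X_1,\dots,X_K)$ is unknown, each pair $e=(a,k)$ is a *base arm* whose mean $\mu_e$ must be learned.

Gupta, Zuo, Joe-Wong, Joshi and Yağan [1] proposed Corr-UCB-RA for this problem. Their analysis assigns to each base arm a *threshold* $\bar\mu_e$. Once the optimistic indices of the selected arms fall below their thresholds, the selected allocation is optimal [1, Claim 1]. The thresholds also decide which arms are *non-competitive* and can be dismissed using side information. For the additive objective (1), their threshold is $\bar\mu_e=\mu_e+\Delta_e/K$, where $\Delta_e$ is the smallest gap of an allocation containing $e$.

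**How high can the thresholds be?** Division by $K$ protects against $K$ estimation errors adding up, which can happen when entities are correlated. For general action sets this protection is necessary [3]. In (1), too, the second-best allocation may differ from the best at every entity. However, if many entities each have many attractive budget levels, then some of their budget changes should cancel. A long exchange of budget would then break into short ones, each with its own gap. This paper makes that argument precise.

### 1.2 Main Contributions

Throughout, $K,A\ge2$ and $m=\min\{K,A\}$.

**Thresholds of optimal size.** We construct valid thresholds $\mu_e+\tau_e$ with $\sum_e1/\tau_e=\mathrm{O}(KA\log m/\Delta)$. For every $\epsilon>0$, all but $\epsilon A$ of the non-optimal arms of each entity have $\tau_e=\Omega(\epsilon\Delta)$, whatever the value of $K$. We assume no concavity, monotonicity or smoothness of the rewards.

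**Tight regret for the existing algorithm.** The leading regret term of UCB-RA and Corr-UCB-RA is $\mathrm{O}(KA\log m\log T/\Delta)$ under arbitrary correlations. We give a matching lower bound for UCB-RA. Every consistent algorithm has worst-case regret $\Omega(KA\log T/\Delta)$ even with independent rewards. Correlation therefore raises the worst-case regret by a factor of at most $\mathrm{O}(\log m)$.

**Even spacing is essential.** For a single budget constraint over $A$ unevenly spaced levels, we prove a lower bound of $\Omega(K^2A\log T/\Delta)$.

### 1.3 Related Works

Zuo and Joe-Wong [2] introduced UCB-RA and bounded its leading regret term by $\mathrm{O}(\sum_eQ\log T/\Delta_e)$. General semi-bandit theory gives $\mathrm{O}(\sum_eK\log T/\Delta_e)$, which cannot be improved for arbitrary action sets [3, 4]. The factor $K$ disappears for matroids [5]. It can be reduced under independence [6], down to $\log^2K$ [7]. Covariance-adaptive methods [8] help when correlations are weak. These results do not remove the factor for (1), which is not a matroid and whose entities may be perfectly correlated.

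For offline multiple-choice knapsack, a pigeonhole argument limits an indecomposable exchange to $\mathrm{O}(A)$ entities (see [9]). Combining this with the bounds above would only replace $K$ by $\mathrm{O}(m)$, whereas we obtain $\mathrm{O}(\log m)$. The closest ideas to ours are the fine-grained proximity theorems for 0-1 and bounded knapsack [10–12], which use additive combinatorics to compare an optimal solution with a greedy one. We need a different statement: a weighted lower bound on the gap of *every* feasible solution, with many mutually exclusive choices per entity.

Long progressions in sums of different sets were studied in [13, 14]. Our rounding lemma uses the removal of near-common divisors from Galil and Margalit [16], the residue-covering strategy of Conlon, Fox and Pham [15], a counting step from Lev [14], and randomized pipage rounding in the spirit of [17].

## 2 PROBLEM SETUP

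### 2.1 Allocations and Their Gaps

We identify an allocation with its set of $K$ base arms, and discard arms that belong to no feasible allocation. Rewards lie in $[0,1]$, and $\mu_{(a,k)}=\mathbb E[f_k(a,X_k)]$. As in [1], the optimal allocation $S^*=(a_1^*,\dots,a_K^*)$ is assumed unique.

The gap $\Delta_S$ is the expected reward of $S^*$ minus that of $S$. Over feasible allocations, define

$$\Delta=\min_{S\ne S^*}\Delta_S,\qquad \Delta_{\max}=\max_S\Delta_S,\qquad \Delta_e=\min_{S\ni e}\Delta_S\quad(e\notin S^*).$$

**Definition 1 (Shift and Cost).** *The shift, cost and unit cost of an arm $e=(a,k)\notin S^*$ are*

$$d_e=a-a_k^*,\qquad c_e=\mu_{(a_k^*,k)}-\mu_e,\qquad \sigma_e=c_e/|d_e|.$$

*Two such arms are siblings if they belong to the same entity and their shifts have the same sign. Every arm is its own sibling.*

Costs may be negative. An allocation $S$ is determined by $P=S\setminus S^*$, and $\Delta_S=\sum_{e\in P}c_e$. It is feasible exactly when its total shift $\sum_{e\in P}d_e$ lies in a fixed interval $I$ containing $0$. Giving an entity shift $0$ means leaving it at $a_k^*$, at cost $0$.

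### 2.2 The Online Problem and the Algorithms

The vectors $(X_{1,t},\dots,X_{K,t})$ are i.i.d. across rounds, with arbitrary dependence between coordinates. In round $t$, the learner chooses a feasible $S_t$ and sees the reward of each of its arms. The regret is $Reg(T)=\mathbb E\sum_{t\le T}\Delta_{S_t}$.

A *pseudo-reward* $s_{e,e'}(r)\in[0,1]$ is a known upper bound on the conditional mean reward of $e$, given that $e'$ has reward $r$. We set $s_{e,e}(r)=r$. Let $\phi_{e,e'}$ be its expectation, so that $\phi_{e,e'}\ge\mu_e$ and $\phi_{e,e}=\mu_e$. Let $\hat\phi_{e,e'}(t)$ be its average over the $n_{e'}(t)$ plays of $e'$ before round $t$.

After at most $KA$ initial rounds that play every arm once, Corr-UCB-RA selects a feasible allocation maximizing the sum of the indices

$$U_e(t)=\min_{e'}\Big\{\hat\phi_{e,e'}(t)+\sqrt{2\log t/n_{e'}(t)}\Big\}.$$

UCB-RA uses only the term $e'=e$. We take the maximization to be exact, which dynamic programming achieves in time polynomial in $K$ and $A$.

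## 3 PROPOSED THRESHOLDS

The thresholds are used only in the analysis. Fix the absolute constants

$$W=2\cdot10^7,\qquad \kappa=\frac1{20W},\qquad C_0=210W,$$

and put $\eta(n)=\kappa n\Delta/A$. An arm receives a high threshold when it has many siblings that move budget at nearly as good a price.

**Definition 2 (Substitutes).** *For $e\notin S^*$ and an integer $n\ge1$, let*

$$L_e(n)=\big\{\text{siblings }e'\text{ of }e:\ |d_{e'}|\le2|d_e|,\ \ c_{e'}\le\sigma_e|d_{e'}|+\eta(n)\big\}.$$

**Definition 3 (Ranks).** *The split rank $\rho_e$ is the largest $n$ with $|L_e(n)|\ge n$. The replacement rank $\rho'_e$ is the largest $n$ for which $e$ has a sibling $e''$, called a witness, satisfying*

$$|d_{e''}|\ge2|d_e|,\qquad(\sigma_e-\sigma_{e''})|d_e|\ge\eta(n),\qquad|L_e(n)|\ge n\sqrt{|d_{e''}|/A}.\tag{2}$$

*If there is no such $n$, then $\rho'_e=0$.*

Since $e\in L_e(n)$, we have $1\le\rho_e\le A$. The proposed threshold is $\bar\mu_e=\mu_e+\tau_e$, where

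$$\tau_e=\frac14\max\Big\{\frac{\Delta_e}{K},\ \frac{\rho_e\Delta_e+\rho'_e\Delta}{C_0A}\Big\}.\tag{3}$$

## 4 REGRET BOUNDS AND ANALYSIS

### 4.1 Main Results

Our first result is deterministic.

**Theorem 1 (Valid and Large Thresholds).** *Every feasible allocation $S$ satisfies the exchange inequality*

$$\sum_{e\in S\setminus S^*}(\rho_e\Delta_e+\rho'_e\Delta)\le C_0A\,\Delta_S,\tag{4}$$

*and hence $\sum_{e\in S\setminus S^*}\tau_e\le\Delta_S/2$. In each class of siblings, the $i$-th smallest $\tau_e$ is at least $i\Delta/(48C_0A)$. Moreover,*

$$H:=\sum_{e\notin S^*}\frac1{\tau_e}\le\frac{96C_0\,KA(1+\log m)}{\Delta}.\tag{5}$$

**Definition 4 (Competitive Arms).** *An arm $e\notin S^*$ is non-competitive if $\phi_{e,e'}<\mu_e+\tau_e$ for some $e'\in S^*$. The other arms outside $S^*$ form the competitive set $\mathcal C$.*

This is the notion of [1], applied to the thresholds (3).

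**Theorem 2 (Upper Bound on Regret).** *Both UCB-RA and Corr-UCB-RA satisfy*

$$Reg(T)\le16H\log T+4KA\Delta_{\max}=\mathrm{O}\Big(\frac{KA\log m}{\Delta}\log T+KA\Delta_{\max}\Big).\tag{6}$$

*Corr-UCB-RA also satisfies*

$$Reg(T)\le16\log T\sum_{e\in\mathcal C}\frac1{\tau_e}+(12KA+t_0)\Delta_{\max},\tag{7}$$

*where $t_0$ depends on the instance but not on $T$. In particular, its regret is bounded when $\mathcal C$ is empty.*

### 4.2 Proofs

The main tool says that, after a small part is removed, a family of discrete choices can be rounded with no error in the total budget and no bias in any coordinate. It is proved in the Appendix.

**Lemma 1 (Exact Rounding).** *Let $G$ be a finite set and let $B\ge1$. For each $e\in G$, let $1\le d_e\le b_e\le B$ be integers, and let $V_e$ be a set of integers with*

$$\{0,d_e\}\subseteq V_e\subseteq[0,\min\{2d_e,B\}].$$

*Call $w_e=|V_e|-1$ the weight of $e$. One can delete indices of total weight at most $WB$ so that the remaining set $G'$, if nonempty, has the following properties.*

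*An integer $q\ge1$ divides every element of $V_e\cup\{b_e\}$ for all $e\in G'$. Let $D=\sum_{e\in G'}d_e$. Suppose that $\theta\in[1/3,1]$, that $\theta D\in q\mathbb Z$, and that $\theta d_e\le2b_e/3$ for all $e\in G'$. Then there are random variables $v_e\in V_e\cup\{b_e\}$, for $e\in G'$, such that:*

1. *In every outcome, $\sum_ev_e=\theta D$ and $v_e=b_e$ for at least one $e$.*
2. *$\mathbb E v_e=\theta d_e$ for every $e$.*
3. *$\Pr(v_e=b_e)\ge\theta d_e/(2b_e)$ and $\Pr(v_e\notin\{0,b_e\})\le1/4$ for every $e$.*

In Lemmas 2–4, $S\ne S^*$ is feasible, $P=S\setminus S^*$, and $P^+$ is the set of arms in $P$ with positive shift. Reflecting the levels by $a\mapsto A-1-a$ gives the same statements for negative shifts.

**Lemma 2 (Splitting).** *Suppose $G\subseteq P^+$ and $2WA\le\sum_{e\in G}\rho_e\le3WA$. Then there are feasible allocations $S_1,S_2$ such that each contains an arm of $G$, every arm of $P\setminus G$ belongs to one of them, and*

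$$\Delta_{S_1}+\Delta_{S_2}\le\Delta_S+\Delta/10.$$

**Proof.** Let $z=\sum_{e\in P}d_e$. If $z\ge A$, choose $e\in G$ and split $P$ into $\{e\}$ and $P\setminus\{e\}$. Both total shifts lie in $[0,z]\subseteq I$, and the costs add exactly. Both parts meet $G$ because $|G|\ge2$.

Now suppose $z<A$. For $e\in G$, let $V_e$ consist of $0$ and the shifts of $\rho_e$ members of $L_e(\rho_e)$, including $e$. Apply Lemma 1 with $B=A$ and $b_e=d_e$. The set $G'$ has weight at least $WA$. Since $w_e\le2d_e/q$ on $G'$, we get $D\ge qWA/2\ge6qA$.

The negative shifts in $P$ have total magnitude greater than $D-A$. Among any $q$ integers, some nonempty subset has sum divisible by $q$. We can therefore group all but at most $q-1$ of the negative arms into blocks whose magnitudes are multiples of $q$ and at most $qA$. These blocks have total magnitude greater than $D-qA\ge D/2$.

Select blocks until their total magnitude $D_1$ first reaches $D/2$, and put $D_2=D-D_1$. Both numbers are multiples of $q$ in $[D/3,2D/3]$. Let $v^1,v^2$ be the roundings from Lemma 1 with $\theta_i=D_i/D$. Define two allocations by their changes from $S^*$:

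- $S_1$ uses the selected blocks and the shifts $v^1$. Its total shift is $0$.
- $S_2$ uses all other arms of $P\setminus G'$ and the shifts $v^2$. Its total shift is $z$.

Both are feasible, and both meet $G$ by property 1. By properties 2 and 3, the entity of $e\in G'$ has expected cost at most $\theta_ic_e+\eta(\rho_e)/4$ in $S_i$. Thus

$$\mathbb E[\Delta_{S_1}+\Delta_{S_2}]\le\Delta_S+\tfrac12\sum_{e\in G'}\eta(\rho_e)\le\Delta_S+\tfrac32\kappa W\Delta\le\Delta_S+\Delta/10.$$

Some outcome satisfies this bound. $\square$

**Lemma 3.** $\sum_{e\in P^+}\rho_e\Delta_e\le20WA\,\Delta_S$.

**Proof.** Put

$$\Psi(S)=\frac\kappa A\sum_{e\in P^+}\rho_e\Delta_e,\qquad M(S)=\max_{e\in P}\Delta_e\le\Delta_S.$$

We prove the stronger inequality $\Delta_S\ge\Psi(S)+M(S)/2$ by induction over the finitely many values of $\Delta_S$.

Fix $e_0\in P$ attaining $M=M(S)$. Partition $P^+\setminus\{e_0\}$ into classes according to $\Delta_e\in(2^{-j-1}M,2^{-j}M]$, for $j\ge0$. If every class has total split rank below $2WA$, then $\Psi(S)\le\kappa(1+4W)M\le M/2$, and the inequality holds.

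Otherwise, some class, with gaps in $(g,2g]$, contains a set $G$ of total split rank between $2WA$ and $3WA$. Apply Lemma 2. Each $S_i$ has gap at least $\Delta$, so each has gap strictly below $\Delta_S$. One contains $e_0$ and the other meets $G$. Hence

$$M(S_1)+M(S_2)\ge M+g,\qquad\Psi(S_1)+\Psi(S_2)\ge\Psi(S)-6\kappa Wg.$$

Since $6\kappa W=0.3$ and $\Delta/10\le0.2g$, the induction hypothesis gives

$$\Delta_S\ge\Psi(S)-0.3g+\frac{M+g}2-0.2g=\Psi(S)+\frac M2.\qquad\square$$

**Lemma 4.** $\Delta\sum_{e\in P^+}\rho'_e\le85WA\,\Delta_S$.

**Proof.** Consider the arms of $P^+$ with $\rho'_e\ge1$. Let $b_e$ be the shift of a witness, and let $V_e$ consist of $0$ and all shifts in $L_e(\rho'_e)$. By (2), $w_e\ge\rho'_e\sqrt{b_e/A}$.

Group these arms by $b_e\in(B_j/2,B_j]$, where $B_j=2^{-j}A$. Apply Lemma 1 to each nonempty group with $B=B_j$ and $\theta=1$. The deleted arms have total replacement rank at most

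$$\sum_{j\ge0}\sqrt{2A/B_j}\;WB_j\le5WA.$$

Replace the shift $d_e$ of every remaining arm by $v_e$. The total shift is unchanged, so the new allocation is feasible.

By (2), shift $b_e$ costs at most $\sigma_eb_e-\eta(\rho'_e)b_e/d_e$. Any other nonzero $v\in V_e$ costs at most $\sigma_ev+\eta(\rho'_e)$. The expected new cost of this entity is therefore at most

$$c_e-\tfrac12\eta(\rho'_e)+\tfrac14\eta(\rho'_e).$$

Every feasible allocation has nonnegative gap, so the sum of $\eta(\rho'_e)/4$ over the remaining arms is at most $\Delta_S$. These arms contribute at most $4A\Delta_S/\kappa=80WA\Delta_S$ to the claimed sum. The deleted arms contribute at most $5WA\Delta\le5WA\Delta_S$. $\square$

The next lemma shows why two ranks are used: few arms can have both of them small.

**Lemma 5.** *For every integer $n\ge1$, a class of siblings contains fewer than $6n$ arms with $\max\{\rho_e,\rho'_e\}<n$.*

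**Proof.** We cover these arms greedily. At step $i$, let $u_i$ be the largest magnitude of an uncovered shift. Among the uncovered arms with magnitude in $[u_i/2,u_i]$, choose $e_i$ with the largest unit cost, and cover $L_{e_i}(n)$. This covers all the remaining arms in that range, so $u_{i+1}<u_i/2$.

Since $\rho_{e_i}<n$, we have $|L_{e_i}(n)|<n$. For $i\ge3$, we also have

$$|d_{e_i}|<u_{i-2}/4\le|d_{e_{i-2}}|/2.$$

As $e_i\notin L_{e_{i-2}}(n)$, it follows that $(\sigma_{e_i}-\sigma_{e_{i-2}})|d_{e_i}|>\eta(n)$. Thus $e_{i-2}$ meets the first two conditions in (2) for $e_i$. Since $\rho'_{e_i}<n$, the third condition fails:

$$|L_{e_i}(n)|<n\sqrt{u_{i-2}/A}\le n\,2^{-(i-3)/2}.$$

The number of covered arms is less than $2n+n/(1-2^{-1/2})<6n$. $\square$

**Proof of Theorem 1.** Adding Lemmas 3 and 4 for both signs gives (4). We also have $\sum_{e\in S\setminus S^*}\Delta_e/K\le\Delta_S$. By (3), these two inequalities give $\sum_{e\in S\setminus S^*}\tau_e\le\Delta_S/2$.

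In a class of siblings, let $r_i\ge1$ be the $i$-th smallest value of $\max\{\rho_e,\rho'_e\}$. Lemma 5 gives $i<6(r_i+1)\le12r_i$. The $i$-th smallest $\tau_e$ is therefore at least both $i\Delta/(48C_0A)$ and $\Delta/(4K)$. Its reciprocal is at most $(48C_0/\Delta)\min\{K,A/i\}$. There are at most $2K$ classes, and

$$\sum_{i=1}^A\min\{K,A/i\}\le A(1+\log m).$$

This proves (5). $\square$

**Proof of Theorem 2.** Write $N=KA$. Call round $t$ *bad* if, for some pair $e,e'$ and some $n\le t$, the average of the first $n$ pseudo-reward samples differs from $\phi_{e,e'}$ by more than $\sqrt{2\log t/n}$. Successive samples of one arm are i.i.d., so Hoeffding's inequality bounds the probability of this event by $2N^2t^{-3}$. Let $Z$ be the last bad round, or $0$ if there is none. Then $\Pr(Z>t)\le N^2/t^2$, and $\mathbb EZ\le3N$.

For $t>Z+N$, every index satisfies

$$\mu_e\le U_e(t)\le\mu_e+\sqrt{8\log t/n_e(t)}.$$

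The choice of $S_t$ then gives $\Delta_{S_t}\le\sum_{e\in S_t\setminus S^*}(U_e(t)-\mu_e)$. Following the amortization argument of [4], we double this inequality and subtract $\Delta_{S_t}$. Theorem 1 yields

$$\Delta_{S_t}\le2\sum_{e\in S_t\setminus S^*}\big(U_e(t)-\mu_e-\tau_e\big)_+.\tag{8}$$

Up to round $T$, arm $e$ contributes at most

$$2\int_0^\infty\big(\sqrt{8\log T/x}-\tau_e\big)_+\,dx=\frac{16\log T}{\tau_e}.\tag{9}$$

The first $Z+N$ rounds cost at most $4N\Delta_{\max}$ in expectation. This proves (6).

For (7), let $\gamma>0$ be the minimum of $\mu_e+\tau_e-\min_{e'\in S^*}\phi_{e,e'}$ over non-competitive arms, with $\gamma=\infty$ if there are none. Choose an integer $t_0$ such that all $t\ge t_0$ satisfy

$$N+1+16H\log t/\Delta\le t/4,\qquad4\sqrt{\log t/t}\le\gamma.$$

Inequalities (8) and (9) hold on each sample path, so at most $Z+N+16H\log t/\Delta$ of the first $t$ rounds are sub-optimal. For $t>4Z+t_0$, every arm of $S^*$ has therefore been played at least $t/2$ times. Each non-competitive arm then satisfies

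$$U_e(t)\le\min_{e'\in S^*}\phi_{e,e'}+4\sqrt{\log t/t}\le\mu_e+\tau_e,$$

and contributes nothing to (8). Summing (9) over $\mathcal C$ and charging $\Delta_{\max}$ for each earlier round proves (7). $\square$

### 4.3 Discussion of the Bounds

**Comparison with matroids.** For a matroid, basis exchange gives $\sum_{e\in S\setminus S^*}\Delta_e\le\Delta_S$. Inequality (4) is an analogue for budgets, in which an arm counts in proportion to its rank divided by $A$. Arm by arm, it replaces the usual coefficient $K/\Delta_e$ by $\mathrm{O}(\min\{K,A/\rho_e\}/\Delta_e)$.

**No dependence on the total budget.** Since $\sum_{e\in S\setminus S^*}|d_e|\le2Q$, the margins $\Delta|d_e|/(4Q)$ are valid for an elementary reason. They are useful when $Q=\mathrm{O}(A)$. When the budget grows with the number of entities, as for $Q=KA/2$, they are only $\mathrm{O}(\Delta/K)$. Theorem 1 holds uniformly in $Q$.

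## 5 LOWER BOUNDS AND UNEVEN BUDGET LEVELS

In this section no side information is given. An algorithm is *consistent* if, for every $\alpha>0$, its regret is $o(T^\alpha)$ on every instance with the given levels and constraint. Write $R_\infty=\liminf_{T\to\infty}Reg(T)/\log T$.

**Theorem 3 (Lower Bounds on Regret).** *There is an absolute constant $c>0$ with the following property. Let $K\ge3$, $A\ge2$ and $J\ge1$, and let $\Delta>0$ be sufficiently small. Each statement below holds on some instance with minimum gap $\Delta$.*

1. *For problem (1), UCB-RA has $R_\infty\ge cKA\log m/\Delta$.*
2. *For problem (1) with independent rewards, every consistent algorithm has $R_\infty\ge cKA/\Delta$.*
3. *For a common set of at most $2J+1$ integer levels and one budget constraint, every consistent algorithm has $R_\infty\ge cK^2J/\Delta$.*

**Proof of part 1.** Put $Q'=0$ and $Q=A-1$, and use deterministic rewards. Entity 1 pays $1/2$ at level $Q$ and $1/2-\Delta$ at other levels. Every other entity pays $1/2-\Delta a/Q$ at level $a$. Then $S^*=(Q,0,\dots,0)$, and all other gaps lie in $[\Delta,2\Delta]$.

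By (6), only $\mathrm{O}(\log T)$ rounds are sub-optimal. For large $T$, there is thus a round $t\in[T/2,T]$ in which $S^*$ is chosen after at least $T/4$ previous plays. Write $\beta_e=\sqrt{2\log t/n_e(t)}$. Since $S^*$ maximizes the sum of indices, every feasible $S$ satisfies

$$\sum_{e\in S\setminus S^*}\beta_e\le2\Delta+K\sqrt{8\log T/T}\le3\Delta.$$

Fix a level $a$ with $Q/(K-1)\le a\le Q$. Any $\lfloor Q/a\rfloor\ge Q/(2a)$ of the entities $2,\dots,K$ can receive this level together. Hence the average of $\beta_{(a,k)}$ over $k\ge2$ is at most $6a\Delta/Q$. By Jensen's inequality,

$$\sum_{k\ge2}n_{(a,k)}(t)\ge\frac{(K-1)Q^2\log t}{18a^2\Delta^2}.$$

All costs are nonnegative, and each of these plays costs $\Delta a/Q$. Therefore

$$Reg(T)\ge\frac{(K-1)Q\log(T/2)}{18\Delta}\sum_{a=\lceil Q/(K-1)\rceil}^{Q}\frac1a.$$

The last sum is at least $\log\frac{A(K-1)}{A+K-3}=\Omega(\log m)$. $\square$

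The remaining parts use the change-of-measure bound of Lai and Robbins [19] in the following standard form. Suppose rewards are given by independent coins, and two instances differ only in the bias of one coin, $p$ versus $p'$. Suppose this coin is not observed by the unique optimal allocation of the first instance, but is observed by every optimal allocation of the second. Then, in the first instance, a consistent algorithm observes it in at least $(1-o(1))\log T/\mathrm{kl}(p,p')$ rounds in expectation. For $p'\in[1/4,3/4]$, we have $\mathrm{kl}(p,p')\le6(p-p')^2$.

**Proof of part 2.** Keep the same constraint and the same $S^*$. Give each arm its own coin, with bias $1/2$ on $S^*$ and $1/2-\Delta$ elsewhere. For $k\ge2$ and $a\ge1$, raising the bias of $(a,k)$ to $1/2+2\Delta$ puts that arm in every optimal allocation. Each of these $(K-1)(A-1)$ arms is therefore played $\Omega(\log T/\Delta^2)$ times, at cost $\Delta$ per play. $\square$

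**Proof of part 3.** Use the levels $\{0,\dots,J\}\cup(K-1)\{0,\dots,J\}$ and the constraint $\sum_ka_k=(K-1)J$. Put $\zeta=1/(8KJ^2)$ and take $\Delta\le\zeta/J$. For $0\le j\le J$, define the rewards as follows.

- All arms $(j,k)$ with $k<K$ share one coin, called coin $j$, of bias $1/2-\zeta j^2$.
- Entity $K$ at level $(K-1)(J-j)$ has its own coin, of bias $1/2+\zeta(K-1)j^2-\Delta\mathbb 1\{j\ne0\}$.

All other arms pay $0$, and any allocation using one has expected reward at most $K/2-3/8$. Every remaining feasible allocation has $\sum_{k<K}a_k=(K-1)j$ for some $j$, and its expected reward is

$$\frac K2-\zeta\sum_{k<K}(a_k-j)^2-\Delta\mathbb 1\{j\ne0\}.$$

Thus $(j,\dots,j,(K-1)(J-j))$ is optimal for $j=0$ and has gap $\Delta$ for $j\ge1$. All other allocations have gap at least $\zeta\ge J\Delta$. A round that observes $i$ of the coins $1,\dots,J$ consequently costs at least $i\Delta$.

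For $j\ge1$, raising the bias of coin $j$ by $2\Delta/(K-1)$ makes every optimal allocation observe it. Each of these $J$ coins must therefore be observed in $\Omega(K^2\log T/\Delta^2)$ rounds. $\square$

## 6 CONCLUDING REMARKS

On an evenly spaced budget grid, most base arms need to be learned only to within a constant fraction of the minimum gap. This determines the worst-case coefficient of $\log T$ for UCB-RA as $\Theta(KA\log\min\{K,A\}/\Delta)$, under arbitrary correlations. Our constants are large and unoptimized, so the improvement concerns the order of growth. We do not know whether a different algorithm can remove the last logarithm, or whether the exchange inequality extends to several resources.

## REFERENCES

[1] S. Gupta, J. Zuo, C. Joe-Wong, G. Joshi, and O. Yağan, "Correlated combinatorial bandits for online resource allocation," in *MobiHoc*, 2022.

[2] J. Zuo and C. Joe-Wong, "Combinatorial multi-armed bandits for resource allocation," in *CISS*, 2021.

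[3] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *AISTATS*, 2015.

[4] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," in *NeurIPS*, 2017.

[5] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson, "Matroid bandits: Fast combinatorial optimization with learning," in *UAI*, 2014.

[6] R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge, "Combinatorial bandits revisited," in *NeurIPS*, 2015.

[7] R. Degenne and V. Perchet, "Combinatorial semi-bandit with known covariance," in *NeurIPS*, 2016.

[8] P. Perrault, V. Perchet, and M. Valko, "Covariance-adapting algorithm for semi-bandits with application to sparse rewards," in *COLT*, 2020; arXiv:2604.13738.

[9] J. Pawlewicz, "Multiple-choice knapsack with small items," arXiv:2611.15780, 2026.

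[10] L. Chen, J. Lian, Y. Mao, and G. Zhang, "Faster algorithms for bounded knapsack and bounded subset sum via fine-grained proximity results," in *SODA*, 2024.

[11] C. Jin, "0-1 knapsack in nearly quadratic time," in *STOC*, 2024.

[12] K. Bringmann, "Knapsack with small items in near-quadratic time," in *STOC*, 2024.

[13] E. Szemerédi and V. Vu, "Long arithmetic progressions in sumsets: Thresholds and bounds," *J. Amer. Math. Soc.*, vol. 19, 2006.

[14] V. F. Lev, "Consecutive integers in high-multiplicity sumsets," arXiv:0806.4580.

[15] D. Conlon, J. Fox, and H. T. Pham, "Subset sums, completeness and colorings," arXiv:2104.14766.

[16] Z. Galil and O. Margalit, "An almost linear-time algorithm for the dense subset-sum problem," *SIAM J. Comput.*, vol. 20, 1991.

[17] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

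[18] M. Kneser, "Abschätzung der asymptotischen Dichte von Summenmengen," *Math. Z.*, vol. 58, 1953.

[19] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

## APPENDIX: PROOF OF LEMMA 1

We use two standard results.

- **Kneser's theorem [18].** Let $Y_1,\dots,Y_n$ be nonempty subsets of a finite abelian group, and let $\Gamma$ be the stabilizer of their sumset. Then $|\sum_iY_i|\ge\sum_i|Y_i+\Gamma|-(n-1)|\Gamma|$.
- **Chernoff's bound.** A sum of independent $[0,h]$-valued variables with mean at least $\nu$ is below $\nu/2$ with probability at most $\exp(-\nu/(8h))$.

Put $\omega=W/2=10^7$, $\delta=10^{-5}$ and $\varepsilon=10^3\delta=1/100$. Note that $\delta\omega=100$. The plan is to reserve a small random set of coordinates that can correct the rounding error made on the others.

**Step 1: Removing near-common divisors.** Start with $q=1$. Suppose that, for some integer $r\ge2$, the indices with $V_e\cup\{b_e\}\not\subseteq qr\mathbb Z$ have total weight below $\omega B/q$. Delete them and replace $q$ by $qr$. Repeat while this is possible and indices remain. The process ends because $q\le B$ as long as an index remains. The deleted weight is at most $\omega B(1+1/2+\cdots)=WB$.

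Assume $G'\neq\emptyset$. Divide all the integers by $q$, keeping their names, and put $\ell=B/q$. They now lie in $[0,\ell]$, and

$$\sum_{e:\ V_e\cup\{b_e\}\not\subseteq r\mathbb Z}w_e\ge\omega\ell\qquad\text{for every }r\ge2.\tag{10}$$

Since $w_e\le2d_e$, we have $D\ge\omega\ell/2$. The target $\theta D$ is an integer.

**Step 2: Covering all residues.** Independently for each $e$, assign at most one of the following roles, where $i\in\{1,2\}$.

| Role | Set $Y_e$ | Probability, for each $i$ |
|---|---|---|
| Member of $R_i$ | $V_e$ | $\delta$ |
| Member of $R_i$ | $\{0,b_e\}$ | $\delta d_e/b_e$ |
| Member of $J_i$ | $\{0,d_e\}$ | $200\delta$ |

Fix $i$. We claim that, with probability at least $0.9$, the sumset $\sum_{e\in R_i}Y_e$ meets every residue class modulo every positive integer $p\le\ell$.

If it fails to cover $\mathbb Z_p$, then its stabilizer in $\mathbb Z_p$ has some index $r\ge2$ dividing $p$. Kneser's theorem gives $\sum_{e\in R_i}(|Y_e\bmod r|-1)<r$. It therefore suffices to show that

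$$\sum_{e\in R_i}(|Y_e\bmod r|-1)\ge r\qquad\text{for all }2\le r\le\ell.\tag{11}$$

A set $V_e\not\subseteq r\mathbb Z$ meets some number $j\ge2$ of residue classes, and

$$w_e\le j(\ell/r+1)\le4(j-1)\ell/r.$$

Thus (11) holds for $r$ if the sampled sets $V_e\not\subseteq r\mathbb Z$ have total weight at least $4\ell$. It also holds if at least $r$ sampled sets $\{0,b_e\}$ have $r\nmid b_e$.

By (10), for each $r$ one of the following three groups has weight at least $\omega\ell/3$.

*(a) Indices with $w_e>\ell/r$.* Their sets $V_e$ cannot lie in $r\mathbb Z$. This group grows with $r$, so it suffices to consider the smallest $r$ for which it has weight at least $\omega\ell/3$. Each weight is at most $\ell$, so the sampled weight is at least $4\ell$ except with probability $\exp(-100/24)$. This single event handles all larger $r$ as well.

*(b) Indices with $w_e\le\ell/r$ and $V_e\not\subseteq r\mathbb Z$.* The sampled weight is at least $4\ell$ except with probability $\exp(-100r/24)$.

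*(c) Indices with $V_e\subseteq r\mathbb Z$ and $r\nmid b_e$.* Here $w_e\le2d_e/r$, so $d_e/b_e\ge rw_e/(2\ell)$. The expected number of sampled sets $\{0,b_e\}$ is at least $100r/6$. At least $r$ are sampled except with probability $\exp(-100r/48)$.

The total failure probability is at most $\exp(-100/24)+\sum_{r\ge2}\exp(-100r/48)<0.1$, which proves the claim.

**Step 3: Obtaining an interval.** Let

$$h_i=\sum_{e\in R_i}\max Y_e,\qquad\Lambda_i=\sum_{e\in J_i}d_e.$$

Since $\mathbb E[h_1+h_2]\le6\delta D$, we have $h_1+h_2\le60\delta D$ with probability at least $0.9$. Each $\Lambda_i$ has mean $200\delta D$ and variance at most $200\delta D\ell$. By Chebyshev's inequality, it lies in $[100\delta D,300\delta D]$ except with probability $\ell/(50\delta D)\le1/2500$.

These events and the two covering events of Step 2 hold together with probability at least $1/2$. Condition on all of them.

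Adding $\{0,d\}$ to a finite set that meets all residues modulo $d$ creates at least $d$ new elements, one above the largest element of each class. The enlarged set retains all its covering properties. Hence $\Sigma_i=\sum_{e\in R_i\cup J_i}Y_e$ has at least $\Lambda_i+1$ elements, and misses at most $h_i$ integers of $[0,\Lambda_i+h_i]$.

Let $y$ be an integer in $[60\delta D,100\delta D]$. Of the $y+1$ pairs $(u,y-u)$ with $0\le u\le y$, at most $h_1+h_2\le y$ lie outside $\Sigma_1\times\Sigma_2$. Writing $F=R_1\cup R_2\cup J_1\cup J_2$, we conclude that

$$[60\delta D,100\delta D]\cap\mathbb Z\subseteq\sum_{e\in F}Y_e.\tag{12}$$

Also, $\sum_{e\in F}d_e\le h_1+h_2+\Lambda_1+\Lambda_2\le\varepsilon D$. Conditioning at most doubles the expectation of a nonnegative variable, so

$$\Pr(e\in F)\le\varepsilon,\qquad\mathbb E[\mathbb 1\{e\in F\}\max Y_e]\le\varepsilon d_e.\tag{13}$$

**Step 4: Rounding with a small bias.** Put $x_e=\theta d_e$. Let $z$ be any fixed vector with $\sum_ez_e=\theta D$ and $|z_e-x_e|\le x_e/4$. Given $F$, define

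$$\alpha=\frac{\theta D-80\delta D}{\sum_{e\notin F}z_e}.$$

We have $\sum_{e\in F}z_e\le\frac54\varepsilon\theta D$ and $80\delta D\le\varepsilon\theta D$. Hence $|\alpha-1|\le2\varepsilon$, and

$$0\le\alpha z_e\le(1+2\varepsilon)\cdot\tfrac54\cdot\tfrac23\,b_e\le b_e.$$

Round the coordinates $\alpha z_e$, for $e\notin F$, as follows. While two coordinates are strictly inside their intervals $[0,b_e]$, move them by opposite amounts until one reaches an endpoint. Choose between the two directions with probabilities that make the expected move zero. Finally, round the last interior coordinate, if there is one, without bias.

This gives $v_e\in\{0,b_e\}$ with conditional mean $\alpha z_e$, and changes the total by at most $\ell\le20\delta D$. The remainder $\theta D-\sum_{e\notin F}v_e$ is therefore an integer in $[60\delta D,100\delta D]$. By (12), we can choose $v_e\in Y_e$ for $e\in F$ to supply it exactly. The remainder is less than $\theta D$, so some coordinate outside $F$ equals $b_e$. Property 1 follows.

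By (13) and $\theta\ge1/3$,

$$(1-3\varepsilon)z_e\le\mathbb E[v_e\mathbb 1\{e\notin F\}]\le(1+2\varepsilon)z_e,\qquad\mathbb E[v_e\mathbb 1\{e\in F\}]\le3\varepsilon x_e.$$

In particular, $b_e\Pr(v_e=b_e)\ge x_e/2$. Also $\Pr(v_e\notin\{0,b_e\})\le\Pr(e\in F)\le\varepsilon$, so property 3 holds. The same estimates give

$$|\mathbb Ev_e-z_e|\le6\varepsilon x_e\le x_e/8.\tag{14}$$

**Step 5: Removing the bias.** Start with $z^0=x$. Apply Step 4 to $z^j$, obtaining $v^j$, and set

$$\xi^j=\mathbb Ev^j-z^j,\qquad z^{j+1}=x-2\xi^j.$$

The coordinates of $\xi^j$ sum to zero, so (14) shows that $z^{j+1}$ is again a valid input to Step 4. Output $v^j$ with probability $2^{-j-1}$, for $j\ge0$. Properties 1 and 3 are preserved by mixing. The mean of the output is

$$\sum_{j\ge0}2^{-j-1}(z^j+\xi^j)=x-\sum_{j\ge1}2^{-j}\xi^{j-1}+\sum_{j\ge0}2^{-j-1}\xi^j=x,$$

which is property 2. Multiplying back by $q$ completes the proof. $\square$
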